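# Privately List-Decoding Unbounded Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the list of a differentially private list-decodable learner must be. Suppose that each of $n$ samples comes with probability $w$ from an unknown, unbounded Gaussian in $\mathbb R^d$, and otherwise from an arbitrary distribution. Put $N=w\varepsilon n$. Under $(\varepsilon,\delta)$-differential privacy, the shortest list that approximates the Gaussian in total variation distance has size $\exp\widetilde\Theta(d+d^{3/2}/N)$ for axis-aligned Gaussians, when $1\ll N\ll d$. For general Gaussians it has size $\exp\widetilde\Theta(d^2+d^{7/2}/N)$, when $d\ll N\ll d^2$. The second terms vanish if privacy is dropped or if the covariance is known.

For the upper bounds, we extract random clusters from the dataset so that their joint distribution is insensitive to any one point. For the lower bounds, we show that a short private list yields a slowly varying density of small support on a group of affine maps. We then prove isoperimetric inequalities, with explicit dependence on the dimension, that rule out such densities.

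## 1 Introduction

When most of a sample is corrupted, no single estimate of the underlying distribution can be reliable. A *list-decodable learner* therefore returns several estimates and only promises that one is accurate.

Aden-Ali, Ashtiani and Liaw [AAL21] made this task a basic primitive of private density estimation. They showed that a differentially private list-decodable learner for a class gives a private learner for its mixtures. Their reduction pays for two resources: the samples used to produce the list, and the *logarithm* of the list size $L$. Exponentially long lists are therefore useful, and the exponent matters. For unbounded axis-aligned Gaussians with an uncorrupted fraction $w$, they obtain $\log L=\widetilde O(d)$ from $\widetilde O(d/(w^2\varepsilon))$ samples.

Later work on private mixture learning [AfAL24, AfAL25, AMN24] has not, to our knowledge, determined the complexity of this primitive. Without privacy there is little to trade: sample compression [ABH+20] gives $\log L=\widetilde O(d)$ from only $\widetilde O(1/w)$ samples. With privacy, there is a natural question.

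> *Can a private list-decodable learner save samples by returning a longer list, and at what rate?*

### 1.1 Main Results

We answer this question for axis-aligned and for general Gaussians. The answer depends on $n$, $w$ and $\varepsilon$ through the effective sample size
$$N=w\varepsilon n .$$
Let $L^*$ be the smallest list size achievable under $(\varepsilon,\delta)$-differential privacy with accuracy $\alpha\le 1/5$ and failure probability $\beta\le1/2$, where $\varepsilon\le 1$ and $0<\delta\le\varepsilon/d$. Tildes hide powers of $\log(nd/\alpha\beta\delta)$, and $c>0$ is a small absolute constant.

**Theorem 1.1 (Informal).** *For axis-aligned Gaussians in $\mathbb R^d$ and $\widetilde\Omega(1)\le N\le cd$,*
$$\log L^*=\widetilde\Theta\Big(d+\frac{d^{3/2}}{N}\Big).$$

**Theorem 1.2 (Informal).** *For general Gaussians in $\mathbb R^d$ and $\widetilde\Omega(d)\le N\le cd^2$,*
$$\log L^*=\widetilde\Theta\Big(d^2+\frac{d^{7/2}}{N}\Big).$$

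The formal statements are Theorems 4.2, 5.1 and 6.1. The lower bounds lose no logarithmic factors, assume no structure on the list, and hold even without corruption.

Call a list *short* if $\log L$ is nearly linear in the number of parameters. The following sample sizes give a short list. The non-private column follows from [ABH+20].

| Covariance | Without privacy | With privacy |
|---|---|---|
| known | $\widetilde O(1/w)$ | $\widetilde O(1/w\varepsilon)$ |
| diagonal | $\widetilde O(1/w)$ | $\widetilde\Theta(\sqrt d/w\varepsilon)$ |
| arbitrary | $\widetilde O(d/w)$ | $\widetilde\Theta(d^{3/2}/w\varepsilon)$ |

**Comparison with coordinate-wise histograms.** The learner of [AAL21] treats each coordinate separately. Advanced composition would reduce its factor $d$ to $\sqrt d$. It would keep the factor $1/w^2$ and give no guarantee below $\sqrt d$ samples. Theorem 1.1 shows that $\sqrt d$ is a real barrier for short lists, while a list of size $\exp\widetilde O(d^{3/2})$ needs only $\widetilde O(1/w\varepsilon)$ samples.

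### 1.2 Techniques

**Upper bounds.** We repeatedly draw a random subset of the unused points, fit a Gaussian to it, and release a noisy version of the fit. Adding a point to a set multiplies its weight by at most a small factor $\lambda$. A martingale argument then shows that the whole sequence of sets barely depends on any one point, however many sets are drawn.

We also penalize a set by the largest number of influential insertions over all of its orderings. This makes the fit stable and costs Gaussian samples little. Finally, we draw sets in increasing order of fitted volume, so that wide clusters of outliers cannot absorb the uncorrupted points.

Several ingredients have precedents. Charging a point only until it is removed goes back to private set cover [GLM+10]; see also [KMS21]. Stable subsets of bounded leverage appear in [BHS23], and Gaussian-looking subsets of a mixture sample are used in [AMN24]. Masking a stable estimate follows [AL22]. The diagonal part of our noise for general Gaussians is the Gaussian sampling mechanism of [AKT+23].

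**Lower bounds.** A Gaussian is an affine image of $\mathcal N(0,I)$, so we put a nearly flat prior on a group of affine maps. The score attack [CWZ23], a form of fingerprinting [BUV14], shows that the posterior varies slowly. Accuracy lets us confine it to $L$ small balls. It remains to show that a slowly varying density occupies a large volume.

Isoperimetry on such groups is classical [CS93], but we need the dependence on $d$. For axis-aligned Gaussians, we use the fact that uncertainty about a scale forces uncertainty about the mean at the *larger* plausible scale. For general Gaussians, we use an entropy version of Christ's method of refinements [Chr98], along a block form of Lusztig's factorization of unipotent matrices [Lus94].

### 1.3 Open Problems

Our algorithms take exponential time and lose large powers of $\log(1/\delta)$. Can a succinct description of an optimal list be computed in polynomial time? We also leave open the optimal list size when $N$ exceeds the number of parameters, and the range $N<d$ for general Gaussians.

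### 1.4 Additional Related Work

Afzali, Ashtiani and Liaw [AfAL24, AfAL25] learn mixtures by privately aggregating non-private lists. Ashtiani, Majid and Narayanan [AMN24] privately find crude approximations of mixture components. They obtain linear dependence on the number $k$ of components when $d=1$, and use roughly $kd^2+k^{1.5}d^{1.75}+k^2d$ samples in general. A general reduction from private to non-private density estimation appears in [AAB+26].

Ben-David et al. [BBC+23] relate non-private list learning to private learning with public data. Chen, Sridharan and Steurer [CSS26] give efficient pure-DP list-decodable estimators for bounded means, in Euclidean distance.

The threshold $d^{3/2}$ is known for private covariance estimation in spectral norm [KMS22]. The cost of an unknown covariance in private mean estimation is studied in [GLS+26]. Those lower bounds concern a single estimate, whereas a list may contain exponentially many estimates that are far apart.

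## 2 Preliminaries

We write $\mathcal G^d_{\rm id}\subset\mathcal G^d_{\rm ax}\subset\mathcal G^d_{\rm all}$ for the nondegenerate Gaussians in $\mathbb R^d$ with identity, diagonal and arbitrary covariance. The Euclidean ball of radius $\rho$ about the origin is $\mathbb B(\rho)$, and $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants.

We identify an affine map $a(x)=\mu+Ax$ with the matrix $\begin{pmatrix}1&0\\ \mu&A\end{pmatrix}$, and put $f_a=\mathcal N(\mu,AA^\top)$. For $f=\mathcal N(\mu,\Sigma)$, let $v(f)=\frac12\log\det\Sigma$.

### 2.1 List-Decodable Learning

**Definition 2.1 ([AAL21], with $w=1-\gamma$).** Fix $\alpha,\beta\in(0,1)$ and $w\in(0,1]$. An algorithm that maps $n$ points to a list $\widehat{\mathcal F}$ of at most $L$ distributions is an *$L$-list-decodable learner* for $\mathcal F$ if the following holds. For every $f\in\mathcal F$ and every distribution $f'$, given $n$ i.i.d. samples from $wf+(1-w)f'$, it achieves $d_{\rm TV}(f,\widehat{\mathcal F})\le\alpha$ with probability at least $1-\beta$.

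Samples drawn from the component $f$ are called *inliers*.

### 2.2 Differential Privacy

Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is *$(\varepsilon,\delta)$-DP* [DMNS06] if this relation holds between its outputs on any two datasets that differ in one entry.

The relation is preserved by post-processing and by mixing. For bounded $\varepsilon,\varepsilon'$, chaining $\approx_{\varepsilon,\delta}$ with $\approx_{\varepsilon',\delta'}$ gives $\approx_{\varepsilon+\varepsilon',O(\delta+\delta')}$.

**Lemma 2.2 (Subsampling [BBG18]).** *Running an $(\varepsilon_0,\delta)$-DP algorithm on $n_0$ of $n$ points, chosen uniformly without replacement, is $\big(\frac{n_0}{n}(e^{\varepsilon_0}-1),\delta\big)$-DP.*

Throughout, the target parameters satisfy $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, set
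$$\tau=C_0\log\frac{2nd}{\alpha\beta\delta},\qquad \zeta=e^{-\tau}.$$
In particular, every probability of order $n^2\zeta$ below is less than $\min(\beta,\delta)$.

## 3 Masking and List-Decodability

In this section we reduce private list-decoding to hiding a small update of one affine map. There are two cases:

- In the *axis-aligned case*, $\mathcal F=\mathcal G^d_{\rm ax}$, $p=d$, and $N\ge\tau^{10}$.
- In the *general case*, $\mathcal F=\mathcal G^d_{\rm all}$, $p=d^2$, and $N\ge d\tau^{10}$.

Set
$$n_0=\lfloor\varepsilon n/60\rfloor,\quad m=\lfloor wn_0/2\rfloor,\quad t=\lfloor m/\tau^3\rfloor,\quad \lambda=\frac1{24\tau},\quad \Delta=d\tau^4 .$$
Then $t=\Theta(N/\tau^3)$ and $m\le2t\tau^3$. Also $t\ge4\tau^6$, and $t\ge4d\tau^6$ in the general case.

**Fits.** Fix a dataset $x_1,\dots,x_n$. For $T\subseteq[n]$, let $\bar x_T$ be the mean of its points. Form the scatter matrix $\sum_{i\in T}(x_i-\bar x_T)(x_i-\bar x_T)^\top$, keeping only its diagonal in the axis-aligned case. If the result is positive definite, call $T$ *nondegenerate* and let $A_T$ be the lower-triangular Cholesky factor. Define
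$$a_T(x)=\bar x_T+A_Tx,\qquad v(T)=\log\det A_T .$$

Suppose $T$ is nondegenerate, $|T|=j\ge t$ and $i\notin T$. The *residual* of $i$ is $z=\sqrt{j/(j+1)}\,A_T^{-1}(x_i-\bar x_T)$. The update formulas for the mean and scatter give
$$a_{T\cup\{i\}}=a_T\,\phi,\qquad \phi(x)=\frac{z}{\sqrt{j(j+1)}}+Rx. \tag{1}$$
Here $R$ is the Cholesky factor of $I+zz^\top$, or of its diagonal in the axis-aligned case. Note that $\|R^{-1}\|\le1$.

We call $i$ *good for $T$* if $T$ is nondegenerate and $\|z\|_\infty^2\le\tau^5/t$. In that case we call $\phi$ a *good update*.

**Definition 3.1 (Mask).** A *mask of width $H\ge\tau^4$* is a random invertible affine map $\xi$, with diagonal linear part in the axis-aligned case, such that:

1. $\phi\xi\approx_{1,O(\zeta)}\xi$ for every good update $\phi$;
2. $\|\xi\|,\|\xi^{-1}\|\le e^H$ with probability $1-O(\zeta)$.

**Theorem 3.2.** *Given a mask of width $H$, Algorithm 1 is an $(\varepsilon,\delta)$-DP $L$-list-decodable learner for $\mathcal F$ with $\log L=O(pH)$.*

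To describe the algorithm, we assign weights to sets. For $|T|\ge t$, let $B(T)$ be the maximum, over all orderings $i_1,i_2,\dots$ of $T$, of the number of $j\ge t$ such that $i_{j+1}$ is not good for $\{i_1,\dots,i_j\}$. Placing $i$ last shows that
$$B(T\cup\{i\})\ge B(T)+\mathbf 1[i\text{ is not good for }T]. \tag{2}$$

For $s\in\mathbb Z$, call $T$ *$s$-regular* if $|T|\ge t$ and every $S\subseteq T$ with $|S|\ge t$ is nondegenerate and satisfies $|v(S)-s/n|\le\Delta$. Define
$$\rho_s(T)=\begin{cases}1&T=\emptyset,\\ n^{-t}\,\zeta^{2+B(T)}\,\lambda^{|T|}&T\text{ is $s$-regular},\\ 0&\text{otherwise.}\end{cases}$$

For an invertible affine map $b$, with diagonal linear part in the axis-aligned case, let
$$\mathcal C(b)=\big\{f\in\mathcal F:\ f\big(b(\mathbb B(e^{2H}))\big)\ge\zeta,\ \ v(f)\ge\log|\det b|-3dH\big\}.$$
By Lemma B.2, this class has an $\alpha$-net in total variation distance of size $e^{O(pH)}$.

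> **Algorithm 1: `Peel-and-Mask`.**
>
> 1. Choose a uniformly random set $V\subseteq[n]$ of size $n_0$.
> 2. For $s\in\mathbb Z$ in increasing order, draw $T_s\subseteq V\setminus\bigcup_{s'<s}T_{s'}$ with probability proportional to $\rho_s(T_s)$.
> 3. For each nonempty $T_s$, compute $b_s=a_{T_s}\xi_s$, where the $\xi_s$ are independent copies of the mask.
> 4. Return the union of the $\alpha$-nets of the classes $\mathcal C(b_s)$.

Each set is $s$-regular for at most $3n\Delta$ values of $s$, so Step 2 has finitely many nontrivial rounds. The key property of this step is that one point has little effect on how the others are grouped.

**Lemma 3.3.** *Fix the dataset, $V$, and $i\in V$. Let $P$ be the law of the sequence drawn in Step 2 when it is run on $V\setminus\{i\}$. There is a random sequence $(T_s^\circ)$ of disjoint subsets of $V$ such that:*

*(a) its law is within total variation distance $(n+1)\zeta$ of the law of Step 2 run on $V$;*

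*(b) if $i\in T_s^\circ$, then $|T_s^\circ|>t$ and $i$ is good for $T_s^\circ\setminus\{i\}$;*

*(c) the law $Q$ of $(T_s^\circ\setminus\{i\})$ satisfies $Q\approx_{1,2\zeta}P$.*

*Proof.* Call a set $T\ni i$ *exceptional* if $|T|=t$, or if $|T|>t$ and $i$ is not good for $T\setminus\{i\}$. Obtain $\rho_s^\circ$ from $\rho_s$ by giving exceptional sets weight zero. Let $(T_s^\circ)$ be Step 2 run on $V$ with these weights. Then (b) holds.

For (a), couple the two processes until the original one draws an exceptional set. Every normalizing constant is at least $1$. So the probability of ever drawing a set of size $t$ is at most $n^t\cdot3n\Delta\cdot n^{-t}\zeta^2\le\zeta$.

Any other exceptional set has $\rho_s(T)\le\zeta\rho_s(T\setminus\{i\})$, by (2) and because regularity passes to subsets of size at least $t$. In each round, the probability of drawing such a set is therefore at most $\zeta$ times the probability of drawing a nonempty set. At most $n$ nonempty sets are drawn, which proves (a).

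For (c), the same two facts let us write, for all $T\not\ni i$,
$$\rho_s^\circ(T\cup\{i\})=\lambda c_s(T)\rho_s(T),\qquad c_s(T)\in[0,1].$$
Restrict $s$ to a finite interval containing all nontrivial rounds. Along a trajectory $(T_s)$ of $P$, put
$$\bar c_s=\mathbb E_P[c_s(T_s)\mid\text{earlier rounds}],\qquad q_s=\prod_{s'\le s}(1+\lambda\bar c_{s'})^{-1}.$$
While $i$ is unused, its presence multiplies the normalizing constant of round $s$ by $1+\lambda\bar c_s$. Once $i$ is used, the process has the transitions of $P$. Summing over the round in which $i$ is used, if any, gives
$$\frac{dQ}{dP}=q_{\rm last}+\sum_s\lambda q_sc_s(T_s)=1+\sum_s\lambda q_s\big(c_s(T_s)-\bar c_s\big).$$
The second equality uses $q_{s-1}-q_s=\lambda q_s\bar c_s$.

Since $q_s$ is determined by the earlier rounds, the last sum is a $P$-martingale. Its increments are at most $\lambda$ in absolute value. Its conditional variances sum to at most
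$$\sum_s\lambda^2q_s\bar c_s=\lambda\sum_s(q_{s-1}-q_s)\le\lambda .$$
By Freedman's inequality (Lemma A.1), the event $E=\{|dQ/dP-1|>1/2\}$ has $P(E)\le2e^{-1/(12\lambda)}=2\zeta^2$. Also $\mathbb E_P(dQ/dP)^2\le1+\lambda\le2$, so $Q(E)\le2\zeta$ by Cauchy–Schwarz. This proves (c). ∎

*Proof of Theorem 3.2.*

**Privacy.** Fix $V$ and $i\in V$, and apply Step 3 to $(T_s^\circ)$. By Lemma 3.3(b) and (1), deleting $i$ changes at most one output, from $a_S\phi\xi$ to $a_S\xi$, where $\phi$ is a good update. The mask makes this change $(1,O(\zeta))$-indistinguishable.

Together with parts (a) and (c), this shows that the outputs on $V$ and on $V\setminus\{i\}$ are $(2,O(n\zeta))$-indistinguishable. The latter output does not depend on $x_i$. Hence Steps 2–4 are $(4,\delta)$-DP. Since $e^4-1<60$, Lemma 2.2 gives $(\varepsilon,\delta)$-DP.

**Bound on the list size.** Step 3 produces at most $n$ maps, so $L\le ne^{O(pH)}=e^{O(pH)}$.

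**Accuracy.** By a Chernoff bound, $V$ contains at least $m$ inliers except with probability $\zeta$. Condition on $V$ and on which samples are inliers, and let $J$ consist of the first $m$ inliers in $V$.

**Claim 3.4.** *With probability $1-O(n\zeta)$, some drawn set $T$ meets $J$ and has $v(T)\le v(f)+1+\Delta$.*

*Proof.* By Lemma B.1, except with probability $2\zeta$, we have $B(J)\le t$ and $|v(S)-v(f)|\le\Delta/2$ for all $S\subseteq J$ with $|S|\ge t$. Assume this.

Consider $n$ consecutive rounds with $|s/n-v(f)|\le1$, and let $j=\lfloor\lambda m/e\rfloor\ge t\tau^2/70$. In each such round, all $j$-element subsets of $J$ are $s$-regular. By (2), their total weight is at least
$$n^{-t}\zeta^{2+t}\binom mj\lambda^j\ge e^{\,j-(2t+2)\tau}\ge1/\zeta .$$
As long as $J$ is untouched, each of these rounds draws the empty set with probability at most $\zeta$. They cannot all draw nonempty sets disjoint from $J$, since $|V\setminus J|<n$. So, except with probability $n\zeta$, a set meeting $J$ is drawn in some round with $s/n\le v(f)+1$. That set is $s$-regular, and the claim follows. ∎

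**Claim 3.5.** *With probability $1-O(n^2\zeta)$, every drawn set $T$ that meets $J$ satisfies $f\big(a_T(\mathbb B(2\sqrt d))\big)\ge\zeta$.*

*Proof.* Fix $i\in J$, and write $E_S=a_S(\mathbb B(\sqrt d))$. Consider the event that some nonempty set $S$ in the sequence has $x_i\in E_S$ and $f(E_S)<\zeta$. Under $P$ there are at most $n$ nonempty sets, and they are independent of $x_i\sim f$. So the event has probability at most $n\zeta$. Applying Lemma 3.3(c) to each dataset and averaging, it has probability $O(n\zeta)$ under $Q$.

Suppose now that $i\in T=T_s^\circ$, and put $S=T\setminus\{i\}$. By Lemma 3.3(b), $i$ is good for $S$, so $x_i\in E_S$. Outside the event above, this forces $f(E_S)\ge\zeta$. By (1),
$$E_S=a_T\phi^{-1}(\mathbb B(\sqrt d))\subseteq a_T(\mathbb B(2\sqrt d)).$$
Lemma 3.3(a) and a union bound over $i$ finish the proof. ∎

Except with probability $O(n\zeta)$, all the masks used satisfy the norm bounds of Definition 3.1. Let $T$ be the set from Claim 3.4, and let $b=a_T\xi$ be its output. Then
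$$a_T(\mathbb B(2\sqrt d))=b\xi^{-1}(\mathbb B(2\sqrt d))\subseteq b(\mathbb B(e^{2H})),\qquad \log|\det b|\le v(T)+dH\le v(f)+3dH .$$
By Claim 3.5, $f\in\mathcal C(b)$. The total failure probability is $O(n^2\zeta)\le\beta$. ∎

## 4 List-Decoding Axis-Aligned Gaussians

### 4.1 Warm-up: Known Covariance

With a known covariance, the standard device of a randomly shifted grid already gives a short list from a dimension-free number of samples.

**Proposition 4.1.** *If $\delta<1/n$ and $N\ge C\log(2/\beta\delta)$, then $\mathcal G^d_{\rm id}$ has an $(\varepsilon,\delta)$-DP $L$-list-decodable learner with $\log L=O\big(d\log(2d/\alpha\beta)+\log(1/w)\big)$.*

*Proof.* Partition $\mathbb R^d$ by a uniformly shifted grid of side $16d^{3/2}/\beta$. Except with probability $\beta/4$, one cell contains $\mu+[-2\sqrt d,2\sqrt d]^d$, where $\mu$ is the true mean. That cell has $f$-mass at least $3/4$. So it contains at least $wn/2$ samples, except with probability $\beta/4$.

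The stable histogram ([BNS16]; see [AAL21, Lemma 4.1]) is $(\varepsilon,\delta)$-DP. It estimates all empirical cell frequencies to within $\eta$, with probability $1-\beta/2$, once $n\ge C\log(2/\beta\delta)/\eta\varepsilon$. Take $\eta=w/8$ and keep the cells with estimate at least $w/4$. If there are more than $8/w$ of them, return the empty list; this does not happen when the estimates are accurate. Otherwise return the Gaussians whose means lie in a Euclidean $\alpha$-net of these cells. ∎

### 4.2 Unknown Variances

**Theorem 4.2.** *If $N\ge\tau^{10}$, then $\mathcal G^d_{\rm ax}$ has an $(\varepsilon,\delta)$-DP $L$-list-decodable learner with*
$$\log L=O\big(\tau^4d+\tau^{10}d^{3/2}/N\big).$$

*Proof.* By Theorem 3.2, it suffices to construct a mask. Let $\sigma=\sqrt d\,\tau^6/t$ and $K=e^{\sigma\tau+2\tau}$. Draw $\eta\sim\mathcal N(0,\sigma^2I)$ and $\eta'\sim\mathcal N(0,I)$ independently, and put
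$$\xi(x)=\operatorname{diag}(e^{\eta})\,(x+K\eta').$$

**Width.** Except with probability $2\zeta$, we have $\|\eta\|_\infty\le\sigma\tau$ and $\|\eta'\|\le e^\tau$. So we may take $H=\tau^4+2\sigma\tau=O(\tau^4+\tau^{10}\sqrt d/N)$.

**Privacy.** Let $\phi(x)=z'+Rx$ be a good update, so $\|z'\|\le\sqrt d$. Then $\phi\xi$ has the same form as $\xi$, with
$$\eta_k\ \text{ replaced by }\ \eta_k+\tfrac12\log(1+z_k^2),\qquad \eta'\ \text{ replaced by }\ \eta'+K^{-1}\operatorname{diag}(e^{-\eta})R^{-1}z'.$$
When $\|\eta\|_\infty\le\sigma\tau$, the shift of $\eta'$ has norm at most $\zeta$. Conditioning on $\eta$, we can drop this shift at a cost of $O(\zeta)$ in total variation. The shift of $\eta$ has norm at most $\sqrt d\,\tau^5/t=\sigma/\tau$, so Proposition A.3(i) applies. ∎

## 5 List-Decoding General Gaussians

Below $d^{3/2}$ samples, we cannot afford to perturb the whole covariance by Gaussian sampling. We perturb diagonal blocks in this way. We hide the other blocks with noise that grows geometrically away from the diagonal.

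**Theorem 5.1.** *If $N\ge d\tau^{10}$, then $\mathcal G^d_{\rm all}$ has an $(\varepsilon,\delta)$-DP $L$-list-decodable learner with*
$$\log L=O\big(\tau^4d^2+\tau^{10}d^{7/2}/N\big).$$

*Proof.* We again construct a mask. Let
$$\ell=\min\big\{d,\ \lfloor t/(4\sqrt d\,\tau^6)\rfloor\big\}\ge1,\qquad r=\lceil d/\ell\rceil,\qquad K=e^{7\tau}.$$
Split $[d]$ into consecutive blocks $1,\dots,r$ of size at most $\ell$. Block $0$ is the extra coordinate of our $(d+1)\times(d+1)$ matrices. Draw two independent matrices:

- $G=\operatorname{diag}(1,G_1,\dots,G_r)$, where the $G_i$ have independent $\mathcal N(0,1)$ entries.
- $W$, which is block lower triangular with identity diagonal blocks. For $i>j$, the block $W_{ij}$ has independent $\mathcal N(0,K^{2(i-j)})$ entries.

The mask is $\xi=GW$.

**Width.** The distance from a row of $G_i$ to the span of the other rows has the law of $|\mathcal N(0,1)|$. Its reciprocal is the norm of a column of $G_i^{-1}$. Hence $\|G\|,\|G^{-1}\|\le e^{2\tau}$ except with probability $\zeta$.

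Write $W=\Lambda(I+X)\Lambda^{-1}$, where $\Lambda$ multiplies block $i$ by $K^i$. The nonzero entries of $X$ are standard normal, so $\|X\|\le e^\tau$ except with probability $\zeta$. Since $X^{r+1}=0$, both $\|W\|$ and $\|W^{-1}\|$ are then $e^{O(\tau r)}$. So we may take
$$H=\tau^4+O(\tau r)=O(\tau^4+\tau^{10}d^{3/2}/N).$$

**Privacy.** Let $\phi$ be a good update, and let $\phi_0=\operatorname{diag}(1,R_1,\dots,R_r)$ be its block-diagonal part. Write $z_i$ for the part of the residual in block $i$. Taking Schur complements in $I+zz^\top$ gives
$$R_iR_i^\top=I+\frac{z_iz_i^\top}{1+\sum_{j<i}\|z_j\|^2}. \tag{3}$$
We have $\phi\xi=\phi_0G\cdot MW$, where $M=G^{-1}\phi_0^{-1}\phi G$ is block lower triangular with identity diagonal blocks. Since $\|\phi_0^{-1}\|\le1$ and $\|\phi\|\le e^\tau$, we have $\|M\|\le e^{5\tau}$ except with probability $\zeta$.

Fix such a $G$. For $i>j$,
$$(MW)_{ij}=W_{ij}+\sum_{j\le k<i}M_{ik}W_{kj}.$$
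The sum is determined by the earlier block rows of $W$, or equivalently of $MW$. Each of its entries has second moment at most $(d+1)e^{10\tau}K^{2(i-j-1)}$. The chain rule for relative entropy gives
$$\mathrm{KL}(MW\,\|\,W)\le(d+1)^3e^{10\tau}K^{-2}\le\zeta^2 .$$
By Pinsker's inequality, $\phi\xi$ is within total variation distance $2\zeta$ of $\phi_0GW$.

It remains to compare $\phi_0G$ with $G$. By (3), the random entries of $\phi_0G$ form a centered Gaussian vector with covariance $I+E$. Here $E\succeq0$ has rank at most $d$ and $\|E\|\le\ell\tau^5/t$. Thus $\|E\|_F\le1/(4\tau)$, and Proposition A.3(ii) gives $\phi_0G\approx_{1,2\zeta}G$. So $\xi$ is a mask, and Theorem 3.2 applies. ∎

We record what this gives for mixtures. The reduction of [AAL21, Theorem 3.2] learns $k$-mixtures in two phases. It first runs an $(\varepsilon/2,\delta)$-DP list-decodable learner with $w=\alpha/18k$, accuracy $\alpha/18$ and failure probability $\beta/2k$. It then runs a pure-DP algorithm on
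$$O\Big(\big(k\log(Lk/\alpha)+\log(1/\beta)\big)\big(\tfrac1{\alpha^2}+\tfrac1{\alpha\varepsilon}\big)\Big)$$
fresh samples. Substituting Theorems 4.2 and 5.1, with $N=\widetilde\Theta(\sqrt d)$ and $N=\widetilde\Theta(d^{3/2})$, shows that few samples need the weaker privacy guarantee.

**Corollary 5.2.** *Mixtures of $k$ axis-aligned Gaussians can be learned from $\widetilde O(k\sqrt d/\alpha\varepsilon)$ samples accessed with $(\varepsilon,\delta)$-DP and $\widetilde O(kd/\alpha^2+kd/\alpha\varepsilon)$ samples accessed with pure $\varepsilon$-DP. For general Gaussians, the two bounds are $\widetilde O(kd^{3/2}/\alpha\varepsilon)$ and $\widetilde O(kd^2/\alpha^2+kd^2/\alpha\varepsilon)$.*

## 6 Lower Bounds on the List Size

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Consider an $(\varepsilon,\delta)$-DP $L$-list-decodable learner for $\mathcal F$ with $\alpha\le1/5$, $\beta\le1/2$, $\varepsilon\le1$ and $\delta\le\varepsilon/d$.*

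1. *If $\mathcal F=\mathcal G^d_{\rm ax}$ and $1\le N\le c_0d$, then $\log L=\Omega(d+d^{3/2}/N)$.*
2. *If $\mathcal F=\mathcal G^d_{\rm all}$ and $\sqrt d\le N\le c_0d^2$, then $\log L=\Omega(d^2+d^{7/2}/N)$.*

Call a probability density *admissible* if it is Lipschitz and compactly supported. Write $h$ for differential entropy, which is finite for admissible densities and their marginals.

An admissible density $q$ on $\mathbb R$ satisfies $\sup q\le\frac12\int|q'|$. Apply this to conditional densities and use Jensen's inequality. For a random vector $X$ with admissible density $q$, this gives
$$h(X_k\mid\text{the other coordinates})\ge-\log\int\Big|\frac{\partial q}{\partial x_k}\Big|. \tag{4}$$

### 6.1 From a Private List to a Slowly Varying Density

Let $\mathsf G$ be a closed group of affine maps, smoothly parametrized by a Euclidean space. Integrals are with respect to Lebesgue measure on that space. Fix a set of distinct *moves* in $\mathsf G$. A move is a one-parameter subgroup $e_k(\theta)$ that changes a single coordinate in one of the following ways:
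$$x_i\mapsto x_i+\theta,\qquad x_i\mapsto e^\theta x_i,\qquad x_i\mapsto x_i+\theta x_j\quad(i<j).$$
For a function $u$ on $\mathsf G$, let $\nabla u(a)$ be the vector of derivatives $\frac{d}{d\theta}u(ae_k(\theta))|_{\theta=0}$. Finally, let
$$\mathcal B=\{a\in\mathsf G:\ d_{\rm TV}(f_a,\mathcal N(0,I))\le3/4\}.$$

**Lemma 6.2.** *Suppose $\mathsf G$ has an admissible density $\pi$ with $\int\|\nabla\pi\|\le1$. Suppose $\{f_a:a\in\mathsf G\}$ has a learner as in Theorem 6.1, with $N\ge1$. Then there is an admissible density $u$, vanishing outside a union of at most $L$ left translates of $\mathcal B$, such that*
$$\int\|\nabla u\|\le24N .$$

*Proof.* Fix a countable dense subset of $\{f_a\}$. Replace each distribution in the list by the first element of this subset within distance $1/4$, discarding it if there is none. The output $Y$ now takes countably many values. When the learner succeeds, $d_{\rm TV}(f_a,Y)\le1/2$. Let $P_a(y)$ be the probability that $Y=y$ on samples from $wf_a+(1-w)\mathcal N(0,I)$.

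We first show that
$$\sum_y\|\nabla P_a(y)\|\le7N. \tag{5}$$
Let $\iota_i$ indicate that sample $i$ is an inlier, in which case it equals $a(Z^i)$ with $Z^i\sim\mathcal N(0,I)$. At the point $a(Z)$, the score $\nabla\log f_a$ is a vector $S(Z)$. Its entries have the forms $Z_i$, $Z_i^2-1$ and $Z_iZ_j$, according to the type of move. They are centered and uncorrelated, with variance at most $2$. Hence $\mathbb E|\langle e,S\rangle|\le\sqrt2$ for unit vectors $e$, and $\mathbb E\|S\|\le2d$.

Differentiating under the integral gives $\nabla P_a(y)=\mathbb E[\mathbf 1[Y=y]\sum_i\iota_iS(Z^i)]$. Let $e_y$ be a unit vector in this direction. Then
$$\sum_y\|\nabla P_a(y)\|=w\sum_{i=1}^n\mathbb E\big[\langle e_Y,S(Z^i)\rangle\mid\iota_i=1\big].$$
Let $Y'$ be the output when sample $i$ is replaced by $0$, so that $Y'$ is independent of $Z^i$. For each fixed dataset, apply privacy to the positive and negative parts of $y\mapsto\langle e_y,S(Z^i)\rangle$. The $i$th expectation is then at most
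$$\mathbb E\langle e_{Y'},S(Z^i)\rangle+(e^\varepsilon-1)\,\mathbb E|\langle e_{Y'},S(Z^i)\rangle|+2\delta\,\mathbb E\|S\|\le0+3\varepsilon+4\varepsilon .$$
This proves (5).

Next define the cutoff $\chi_y(a)=\min\{1,(3-4d_{\rm TV}(f_a,y))_+\}$, with $\chi_y=0$ for the empty list. Moving $a$ in a unit direction $e$ changes $f_a$ in total variation at rate $\frac12\mathbb E|\langle e,S\rangle|\le1$. So $\chi_y$ is locally Lipschitz and $\|\nabla\chi_y\|\le4$ almost everywhere. By affine invariance of total variation distance, $\chi_y$ vanishes outside at most $L$ left translates of $\mathcal B$.

Put $u_y(a)=\pi(a)\chi_y(a)P_a(y)$. Accuracy gives $\sum_y\int u_y\ge1/2$. The product rule and (5) give
$$\sum_y\int\|\nabla u_y\|\le1+4+7N\le12N .$$
So some $u_y$, after normalization, has the required properties. ∎

### 6.2 Axis-Aligned Gaussians

We begin with one coordinate, where $s$ is the logarithm of the standard deviation.

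**Lemma 6.3.** *Let $(s,\mu)$ have an admissible density $q$ on $\mathbb R^2$, and let $\kappa=\int(|\partial_sq|+e^s|\partial_\mu q|)$. Then*
$$h(s,\mu)-\mathbb Es\ \ge\ \Phi(\kappa):=\frac1{4\kappa}-2\log\kappa .$$

*Proof.* Let $s'$ be a conditionally independent copy of $s$ given $\mu$, and let $s^+=\max(s,s')$. Put $M(\mu)=\sup_sq(s\mid\mu)$, so that $\mathbb EM\le\kappa/2$. A variable with density at most $M$ has expected distance at least $1/(4M)$ from any point. By Jensen's inequality,
$$\mathbb Es^+-\mathbb Es=\tfrac12\mathbb E|s-s'|\ge\frac1{4\kappa}.$$

The density $q^+$ of $(s^+,\mu)$ is at most $2q$. Hence $\sup_\mu q^+(s,\mu)\le\int|\partial_\mu q|\,d\mu$, and
$$\mathbb E\big[e^{s^+}q^+(\mu\mid s^+)\big]\le\int e^s\sup_\mu q^+(s,\mu)\,ds\le\kappa .$$
Jensen's inequality now gives $h(\mu)\ge h(\mu\mid s^+)\ge\mathbb Es^+-\log\kappa$. Adding $h(s\mid\mu)\ge-\log\kappa$, from (4), proves the lemma. ∎

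*Proof of Theorem 6.1(1).* Let $\mathsf G$ consist of the maps $x\mapsto\mu+\operatorname{diag}(e^s)x$, with $(s,\mu)\in\mathbb R^{2d}$. Use all moves of the first two types. Then $\nabla=(\partial_{s_i},\,e^{s_i}\partial_{\mu_i})_{i\le d}$.

Take any admissible density supported in $\{s\le0\}$ and dilate $\mathbb R^{2d}$ by a large factor. Since $e^{s_i}\le1$ on the support, this gives a density $\pi$ with $\int\|\nabla\pi\|\le1$. Let $(s,\mu)$ have the density $u$ from Lemma 6.2.

Apply Lemma 6.3 to $(s_i,\mu_i)$ conditioned on the other coordinates. The average of $\kappa$, over $i$ and over the conditioning, is at most $\sqrt{2d}\cdot24N/d\le34N/\sqrt d$. Conditioning reduces entropy, and $\Phi$ is convex and decreasing. So the chain rule gives
$$h(u)-\mathbb E\sum_is_i\ge d\,\Phi(34N/\sqrt d).$$

The measure $\mathrm{vol}=e^{-\sum_is_i}\,ds\,d\mu$ is left invariant. By Jensen's inequality, the left side above is at most $\log\mathrm{vol}\{u>0\}\le\log L+\log\mathrm{vol}(\mathcal B)$. By Proposition A.4, $\mathcal B$ lies in a ball of constant radius about the origin of $\mathbb R^{2d}$. Thus $\mathrm{vol}(\mathcal B)\le(C/\sqrt d)^{2d}$, and
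$$\log L\ge\frac{d^{3/2}}{136N}+2d\log\frac{d}{34CN}.$$
The last term is $\Omega(d)$ when $N\le c_0d$. ∎

### 6.3 General Gaussians

We first show that a slowly varying random matrix has large entropy and a large determinant.

**Lemma 6.4.** *Let $Y\in\mathbb R^{\ell\times\ell}$ have an admissible density $q$. Let $\nabla_k$ be the ordinary gradient in row $k$, and put $\kappa=\frac1\ell\sum_k\int\|\nabla_kq\|$. Then*
$$h(Y)\ge\ell^2\log\frac{\sqrt\ell}{\kappa},\qquad \mathbb E\log|\det Y|\ge\ell\log\frac{\ell}{e^2\kappa}.$$

*Proof.* The average of $\int|\partial q|$ over the $\ell^2$ partial derivatives is at most $\kappa/\sqrt\ell$. The first bound follows from (4), the chain rule and Jensen's inequality.

For the second, let $y_k$ be row $k$. Let $\Pi$ project onto the orthogonal complement of the earlier rows, which has dimension $j=\ell-k+1$ almost surely. Put $\varrho_k=\|\Pi y_k\|$, so that $|\det Y|=\prod_k\varrho_k$.

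For $\rho>0$, consider the field $y\mapsto\Pi y/\max(\|\Pi y\|,\rho)$. It has norm at most $1$. Its divergence equals $j/\rho$ where $\|\Pi y\|<\rho$ and is nonnegative elsewhere. Integrating by parts in row $k$ gives
$$\Pr[\varrho_k<\rho]\le\frac\rho j\int\|\nabla_kq\| .$$
Comparing with a uniform variable, $\mathbb E\log\varrho_k\ge\log j-1-\log\int\|\nabla_kq\|$. Sum over $k$, and use $\ell!\ge(\ell/e)^\ell$ and Jensen's inequality. ∎

*Proof of Theorem 6.1(2).* Fix an integer $1\le\ell\le d/2$ and put $r=\lfloor d/\ell\rfloor$. Let $\mathsf G$ be the group of block upper-triangular matrices with $r$ diagonal blocks, each equal to $I_\ell$. It acts as the identity on the remaining coordinates. Lebesgue measure on its $D=\binom r2\ell^2$ free entries is left and right invariant.

For $1\le i<r$, let $x_i(Y)\in\mathsf G$ have $Y$ in block $(i,i+1)$ and no other nonzero off-diagonal block. Our moves are the individual entries of these matrices $Y$.

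The automorphism $U_{ij}\mapsto K^{j-i}U_{ij}$ sends $x_i(Y)$ to $x_i(KY)$. Pushing an admissible density forward under it divides $\int\|\nabla\pi\|$ by $K$. So Lemma 6.2 applies, and we let $U$ have the density $u$ that it provides.

Let $\nabla_{i,k}u$ be the part of $\nabla u$ that corresponds to row $k$ of $Y$ in $x_i(Y)$. Put
$$\kappa_i=\frac1\ell\sum_k\int\|\nabla_{i,k}u\|,\qquad \psi_i=\log\frac{\ell}{e^2\kappa_i}.$$
There are at most $d$ pairs $(i,k)$, so Cauchy–Schwarz gives
$$\sum_i\kappa_i\le24N\sqrt d/\ell. \tag{6}$$

**Resampling one block.** Every $U$ can be written uniquely as $U_0\,x_i(Y)$ with $(U_0)_{i,i+1}=0$. This change of variables preserves volume, and it turns $\nabla_{i,k}$ into the ordinary gradient in row $k$ of $Y$.

Let *step $i$* resample $Y$ from its conditional law given $U_0$. This preserves $u$, and it multiplies the current matrix on the right by $x_i(Y_i)$ for a random increment $Y_i$. Given the past, the density of $Y_i$ is a translate of the conditional density of $Y$. Hence, in any sequence of steps started from $u$, Lemma 6.4 and Jensen's inequality give
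$$h(Y_i\mid\text{past})\ge\ell^2\big(\psi_i-\tfrac12\log\ell\big),\qquad \mathbb E\log|\det Y_i|\ge\ell\psi_i. \tag{7}$$
The increments are bounded, so these quantities are finite.

**Entropy of one block column.** Let $U^{(j)}$ denote the free entries in block column $j$ of $U$. Perform steps $1,\dots,j-1$ in order. The result is
$$\widetilde U=UX,\qquad X=x_1(Y_1)\cdots x_{j-1}(Y_{j-1}).$$
The matrix $\widetilde U$ has density $u$ and agrees with $U$ in the block columns after $j$. Given $U$, the column $\widetilde U^{(j)}$ is a volume-preserving affine function of $X^{(j)}$. Therefore
$$h\big(U^{(j)}\mid U^{(j+1)},\dots,U^{(r)}\big)\ge h\big(\widetilde U^{(j)}\mid U\big)=h\big(X^{(j)}\mid U\big).$$

The blocks of $X^{(j)}$ are $X_{ij}=Y_iY_{i+1}\cdots Y_{j-1}$. The map $(Y_1,\dots,Y_{j-1})\mapsto X^{(j)}$ is injective on tuples of invertible matrices. Its derivative is block triangular, with Jacobian
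$$\prod_{i<j}|\det(Y_{i+1}\cdots Y_{j-1})|^\ell=\prod_{i<j}|\det Y_i|^{\ell(i-1)}.$$
By the change-of-variables formula for entropy and (7),
$$h\big(X^{(j)}\mid U\big)\ge\ell^2\sum_{i<j}\big(i\psi_i-\tfrac12\log\ell\big).$$

**Total entropy.** Summing over $j=2,\dots,r$ gives
$$h(U)\ge\ell^2\sum_{i<r}i(r-i)\psi_i-\frac D2\log\ell .$$
Let $\Gamma=\sum_ii(r-i)=(r^3-r)/6\ge r^3/8$. We have $i(r-i)\le r^2/4$ and $r\ell\ge d/2$. By (6), the average of the $\kappa_i$ with weights $i(r-i)/\Gamma$ is at most $96N/\sqrt d$. Jensen's inequality gives
$$h(U)\ge\Gamma\ell^2\log\frac{\ell\sqrt d}{96e^2N}-\frac D2\log\ell .$$

**Bound on $L$.** If $U\in\mathsf G$ and $\nu_1,\dots,\nu_d$ are the eigenvalues of $UU^\top$, then $\|U-I\|_F^2=\sum_i(\nu_i-1-\log\nu_i)$. By Proposition A.4, this is $O(1)$ on $\mathcal B$. So $\mathcal B$ has volume at most $(C/\sqrt D)^D\le(C/\ell)^D$. Entropy is at most the log-volume of the support. Hence, for an absolute constant $c\in(0,1)$,
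$$\log L\ge\Gamma\ell^2\log\frac{c\,\ell\sqrt d}{N}+D\log(c\sqrt\ell). \tag{8}$$

The hypothesis $\sqrt d\le N\le c_0d^2$ forces $d$ to be large. First take $\ell=\lfloor d/2\rfloor$, so that $r=2$, $\Gamma=1$ and $D=\ell^2$. Then (8) gives
$$\log L\ge\ell^2\log\big(c^2\ell^{3/2}\sqrt d/N\big)=\Omega(d^2).$$

Next take $\ell=\lceil eN/(c^2\sqrt d)\rceil=O(N/\sqrt d)$. If this exceeds $d/2$, then $d^{7/2}/N=O(d^2)$ and we are done. Otherwise, since $D\le\Gamma\ell^2$, (8) gives
$$\log L\ge\Gamma\ell^2\log\frac{c^2\ell\sqrt d}{N}\ge\Gamma\ell^2\ge\frac{d^3}{64\ell}=\Omega\Big(\frac{d^{7/2}}N\Big).\qquad∎$$

## A Useful Facts

**Lemma A.1 ([Fre75]).** *Suppose a martingale starts at $0$, has increments of absolute value at most $\lambda$, and has conditional variances summing to at most $\sigma^2$. Its final value $M$ satisfies $\Pr[|M|\ge x]\le2\exp\big(-x^2/(2\sigma^2+2\lambda x)\big)$.*

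**Lemma A.2 ([DS01]).** *For $k\ge d$, the smallest singular value of a $d\times k$ standard Gaussian matrix is at least $\sqrt k-\sqrt d-x$, except with probability $e^{-x^2/2}$.*

**Proposition A.3.** *In any dimension, $\mathcal N(\mu,I+E)\approx_{1,2\zeta}\mathcal N(0,I)$ in each of these cases:*

*(i) $E=0$ and $\|\mu\|\le1/\tau$;*

*(ii) $\mu=0$, $E\succeq0$ and $\|E\|_F\le1/(4\tau)$.*

*Proof.* It suffices to show that, under either law, the log-likelihood ratio lies in $[-1,1]$ except with probability $2\zeta$. In case (i) its law is $\mathcal N(\pm\|\mu\|^2/2,\|\mu\|^2)$, and the Gaussian tail bound applies.

In case (ii) it has the form $\frac12\sum_ja_j(Z_j^2-1)+b$, where the $Z_j$ are independent standard normals, $a_j\ge0$, $\|a\|\le\|E\|_F$ and $|b|\le\|E\|_F^2$. By [LM00, Lemma 1], except with probability $2e^{-\tau}$,
$$\Big|\sum_ja_j(Z_j^2-1)\Big|\le2\|a\|\sqrt\tau+2\|a\|_\infty\tau\le1.\qquad∎$$

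**Proposition A.4.** *If $d_{\rm TV}(\mathcal N(\mu,\Sigma),\mathcal N(0,I))\le3/4$ and $\Sigma$ has eigenvalues $\nu_i$, then $\|\mu\|^2+\sum_i\log^2\nu_i\le C$.*

*Proof.* The Hellinger affinity of the two Gaussians is at least $1-d_{\rm TV}\ge1/4$. Its negative logarithm is
$$\frac12\sum_i\log\cosh\Big(\frac{\log\nu_i}2\Big)+\frac14\mu^\top(I+\Sigma)^{-1}\mu .$$
All terms are nonnegative, so each $|\log\nu_i|$ is bounded by a constant. On that range, the expression is at least $c(\|\mu\|^2+\sum_i\log^2\nu_i)$. ∎

## B Omitted Results from Section 3

**Lemma B.1.** *Let $J$ index $m$ i.i.d. samples from $f\in\mathcal F$. Except with probability $2\zeta$:*

*(i) every $S\subseteq J$ with $|S|\ge t$ is nondegenerate and has $|v(S)-v(f)|\le\Delta/2$;*

*(ii) $B(J)\le t$.*

*Proof.* Write $f=f_a$, where the linear part of $a$ is the Cholesky factor of the covariance. Applying $a$ to the data replaces each $a_S$ by $aa_S$ and leaves all residuals unchanged. So we may take $f=\mathcal N(0,I)$. Nondegeneracy holds almost surely.

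(i) By Bartlett's decomposition, each squared diagonal entry of $A_S$ has the law $\chi_k^2$ for some $k\in[t/2,m]$. We have
$$\Pr[\chi_k^2\le e^{-\tau^4}]\le e^{-\tau^4k/2},\qquad \Pr[\chi_k^2\ge e^{\tau^4}]\le2^{k/2}\exp(-e^{\tau^4}/4).$$
Both bounds are at most $e^{-t\tau^4/4}$. There are at most $d2^m$ entries to consider, and $m\le2t\tau^3$. A union bound proves (i) with failure probability at most $\zeta$.

(ii) Fix an ordering of $J$. For $t\le j<m$, let $z^{j}$ be the residual of point $j+1$ with respect to the first $j$ points.

These residuals are independent. Indeed, $(z^t,\dots,z^{j-1})$ is a function of the first $j$ points whose law does not depend on $f\in\mathcal F$. The fit to those points is a complete sufficient statistic for $\mathcal F$. By Basu's theorem the two are independent, and $z^j$ depends only on that fit and a fresh point.

We can write $z^j=A^{-1}Z$, where $A$ is the Cholesky factor for the first $j$ points and $Z\sim\mathcal N(0,I)$ is independent of $A$. Apply Lemma A.2, coordinate by coordinate in the axis-aligned case. It gives $\|A^{-1}\|\le4/\sqrt t$ except with probability $de^{-t/32}$. Therefore
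$$\Pr\big[\|z^j\|_\infty^2>\tau^5/t\big]\le de^{-t/32}+2de^{-\tau^5/32}\le e^{-\tau^5/33}.$$
Take a union bound over the orderings and over the positions of $t$ insertions that are not good. This gives
$$\Pr[B(J)\ge t]\le m!\,2^me^{-t\tau^5/33}\le\exp(2t\tau^4-t\tau^5/33)\le\zeta.\qquad∎$$

**Lemma B.2.** *The class $\mathcal C(b)$ has an $\alpha$-net in total variation distance of size $e^{O(pH)}$.*

*Proof.* The class $\mathcal C(b)$ is the image of $\mathcal C(I)$ under $b$, so assume $b=I$. Let $f=\mathcal N(\mu,A^2)\in\mathcal C(I)$ with $A\succ0$. Then $\det A\ge e^{-3dH}$. Projecting on the top eigenvector gives $\zeta\le e^{2H}/\|A\|$, so $\|A\|\le e^{3H}$. Chebyshev's inequality in the direction of $\mu$ gives $\|\mu\|\le e^{2H}+\|A\|/\sqrt\zeta\le e^{4H}$.

Associate with $f$ the set of pairs $(\mu+Ay,\,A(I+E))$, where all entries of $y$ and $E$ lie in $[-c\alpha/d,c\alpha/d]$. In the axis-aligned case, $E$ is diagonal. This set lies in $[-e^{5H},e^{5H}]^q$, where $q=2d$ in the axis-aligned case and $q=d^2+d$ in general. Its volume is
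$$(2c\alpha/d)^q(\det A)^{q/d}\ge(2c\alpha e^{-3H}/d)^q .$$

For small $c$, Pinsker's inequality shows that each pair $(\mu',A')$ in the set defines a Gaussian $\mathcal N(\mu',A'A'^\top)$ within $\alpha/2$ of $f$. So members of $\mathcal C(I)$ at distance greater than $\alpha$ have disjoint sets. Comparing volumes, a family with pairwise distances greater than $\alpha$ has size at most $(de^{8H}/c\alpha)^q=e^{O(pH)}$. A maximal such family is an $\alpha$-net. ∎
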